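# Caustics in maximal multi-index matching problems with site disorder

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximal matching of $m$ sets of random points, with $m\ge3$ odd, when the cost of a match is the Euclidean length of a closed chain. We ask what the optimal matches have in common. For points uniform in a ball or spherical shell of dimension $d\ge2$, we find the ground state exactly in the thermodynamic limit. A positive fraction of the optimal polygons are tangent to one and the same sphere, which we call the caustic. In the disc about 44% of the optimal triangles share their incircle, and the equilateral heuristic of Dean and Lancaster is not optimal. For triangles the phenomenon survives the loss of symmetry: for every continuous density close enough to uniform on a sufficiently thin annulus, each side of an optimal triangle cuts off exactly one third of the mass. The same geometry shows that maximal tripartite matching is NP-hard in the Euclidean plane.

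## I. Introduction

In a multi-index matching problem, $m$ sets of $N$ objects are split into $N$ matches, each containing one object from every set. The version with independent random costs was analyzed by Martin, Mézard and Rivoire [1]. Dean and Lancaster [2] considered site disorder, where the objects are random points and the costs depend on their positions. For the maximal problem they derived a zero temperature equation, which they solved in several cases by finding a geometric rule obeyed by the optimal matches. With a quadratic cost, the center of mass of each triangle lies at the center of the domain. With the distance cost on a line, each triangle has one point in each third of the interval.

No such rule was found for the distance cost in the plane. For the disc of unit area, Ref. [2] proposed equilateral triangles centered at the origin, which give $2\sqrt{3/\pi}$ per match, and left their optimality open.

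The large $N$ problem is a multi-marginal optimal transport problem [3,4]. Explicit solutions are scarce, even with rotational symmetry. For the Coulomb cost, for instance, the natural radial ansatz [5] is false in general [6]. The closest solved problems are one dimensional. Wang and Wang [7] minimized convex functions of a sum of variables with a common monotone density, and Gladkov and Zimin [8] gave primal and dual solutions for the cost $xyz$ on the unit cube. In both cases extreme values are matched rigidly, and the remaining values are mixed so as to keep a sum constant. We borrow this pattern, and we use the mixability theorem of [7].

On the algorithmic side, Ćustić, Klinz and Woeginger [9] showed that maximal tripartite matching with perimeter costs is polynomial for polyhedral norms in fixed dimension. They proved it NP-hard when the dimension is part of the input. Neither result covers the Euclidean plane.

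In this paper we ask what replaces the center of mass rule when the cost is a length. The answer is a rule of common tangency, similar to the caustic of a billiard. Section II reduces closed chains of odd length to a problem about vertex angles. Section III solves that problem for a class of rotationally invariant distributions containing all uniform balls and shells, and Section IV evaluates the solution for the disc. Section V identifies the rule for triangles as the planar form of the one third rule of [2]. There we prove its stability near uniform thin annuli and deduce the hardness result.

## II. Model and general solution

Let $m\ge3$ be odd and put $K=m-1$. Each of $m$ sets consists of $N$ independent points with a common distribution $p$, of compact support in $\mathbb R^d$, $d\ge2$. The cost of a match is

$$V(x_1,\dots,x_m)=\sum_{j=1}^m|x_{j+1}-x_j|,\qquad x_{m+1}=x_1 ,$$

and $E_N$ is the largest total cost of a matching. Even $m$ is of little interest here: if $p$ is centrally symmetric, the chain $x,-x,x,-x,\dots$ attains the bound $V\le2\sum_j|x_j|$.

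A *coupling* is a distribution of $(x_1,\dots,x_m)$ whose marginals all equal $p$. Let $\epsilon_{GS}$ be the largest mean of $V$ over couplings. Almost surely $E_N/N\to\epsilon_{GS}$, and every weak limit of the empirical distribution of the matches in a maximal matching is an optimal coupling.

To see this standard fact, note that every such limit is a coupling, so $\limsup E_N/N\le\epsilon_{GS}$. Conversely, draw $N$ independent polygons from an optimal coupling. Their $j$-th vertices and the $j$-th set have the same limiting empirical distribution, so they can be paired with mean displacement tending to zero. Since $V$ is Lipschitz, this gives the lower bound.

Suppose now that a continuous function $w$ satisfies

$$V(x_1,\dots,x_m)\le\sum_j w(x_j) \tag{1}$$

on the support of $p$, and that some coupling gives equality almost surely. Then $\epsilon_{GS}=m\int w\,dp$, and a coupling is optimal precisely when it is carried by the equality set. The support of such a coupling projects onto that of $p$. Hence $w$ solves the zero temperature equation of [2],

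$$w(x_1)=\max_{x_2,\dots,x_m}\Big[V-\sum_{j\ge2}w(x_j)\Big].$$

We first maximize $V$ at fixed radii $r_j=|x_j|$. Let $e_j$ be a unit vector along the side from $x_j$ to $x_{j+1}$, chosen arbitrarily if that side has zero length, and put $e_0=e_m$. Let $2\phi_j\in[0,\pi]$ be the angle between $-e_{j-1}$ and $e_j$, that is, the angle at vertex $j$. Then

$$V=\sum_j x_j\cdot(e_{j-1}-e_j)\le 2\sum_j r_j\cos\phi_j . \tag{2}$$

Because $m$ is odd, the points $(-1)^je_j$, $0\le j\le m$, go from $e_0$ to $-e_0$ on the unit sphere in steps of length $2\phi_j$. Thus $\sum_j\phi_j\ge\pi/2$. Decreasing the angles increases the right side of (2), so

$$V\le U(r_1,\dots,r_m):=\max_{\phi\in\Sigma}\,2\sum_jr_j\cos\phi_j,\qquad \Sigma=\Big\{\phi_j\ge0,\ \sum_j\phi_j=\frac\pi2\Big\}. \tag{3}$$

Assume that all $r_j>0$. The maximizer in (3) is unique by strict concavity. All its angles are positive, since a zero angle can be increased at no first order cost. It is therefore characterized by

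$$r_1\sin\phi_1=\dots=r_m\sin\phi_m=:\rho . \tag{4}$$

The bound (3) is attained. In a plane through the origin, let $e_j$ be $-e_{j-1}$ rotated by $2\phi_j$. This is consistent with $e_m=e_0$, because $m$ is odd and the rotations add up to $\pi$. Take $x_j$ of length $r_j$ in the direction of $e_{j-1}-e_j$. Then $V\ge\sum_j(x_{j+1}-x_j)\cdot e_j=U$.

Conversely, suppose $V=U$. Then the $\phi_j$ are the maximizer, and $x_j$ is a positive multiple of $e_{j-1}-e_j$. The points $(-1)^je_j$ lie on a half great circle, so the polygon lies in a plane through the origin. The $j$-th side lies on a line at distance $r_j\sin\phi_j=\rho$ from the origin. The foot of the perpendicular is inside the side, because $x_j\cdot e_j<0<x_{j+1}\cdot e_j$.

We call a polygon with positive radii and $V=U$ a *tangent polygon*, and $\rho$ its *inradius*. All its sides touch the sphere of radius $\rho$ about the origin. For $m=3$ the origin is its incenter, and for larger $m$ it is a star polygon.

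## III. Zero temperature results for rotationally invariant distributions

In this section $p$ is rotationally invariant and satisfies the following condition.

**(H)** The radius has a density $f$ supported on a bounded interval $[r_-,r_+]$, with $r_-\ge0$. In the interior of this interval $f$ is continuous and positive, and $u^2f(u)$ is nondecreasing.

Uniform balls and shells satisfy (H). Let $R$ be the quantile function of the radius, and put $\phi_0=\pi/2m$.

### A. Location of the caustic

We begin by matching each of the innermost points with $K$ of the outermost. For $0\le t\le1/m$ put

$$r(t)=R(t),\qquad s(t)=R(1-Kt).$$

The tangent polygon with one vertex at radius $r$ and $K$ vertices at radius $s$ has half angles $b$ and $a$ at these vertices, where

$$b+Ka=\frac\pi2,\qquad \rho=r\sin b=s\sin a . \tag{5}$$

The function $\sin a/\cos Ka$ increases from $0$ to $1$ on $[0,\phi_0]$. Hence $a(t)$ is continuous, strictly increasing, and $C^1$ on $(0,1/m)$. We shall use the identity $b-\phi_0=K(\phi_0-a)$.

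If all the remaining points are to lie on polygons of the same inradius $\rho(t)$, their mean half angle must be $\phi_0$. We therefore consider

$$\Delta(t)=\int_{r(t)}^{s(t)}\Big(\arcsin\frac{\rho(t)}u-\phi_0\Big)f(u)\,du=\int_a^b(\phi-\phi_0)\,g(\phi)\,d\phi ,$$

where

$$g(\phi)=\frac{u^2f(u)\cos\phi}{\rho},\qquad u=\frac\rho{\sin\phi}. \tag{6}$$

By (H), $g$ is strictly decreasing. For $0<t<1/m$ we have

$$(K\tan a+\tan b)\frac{\rho'}{\rho}=\frac1{g(b)}-\frac{K^2}{g(a)}, \tag{7}$$

$$\Delta'=\rho'\int_r^s\frac{f(u)\,du}{\sqrt{u^2-\rho^2}}, \tag{8}$$

$$\Delta>\tfrac12(\phi_0-a)^2\big[K^2g(b)-g(a)\big]. \tag{9}$$

Equation (7) follows by differentiating (5), with $r'f(r)=1$ and $s'f(s)=-K$. In (8) the two boundary terms cancel, since $b-\phi_0=K(\phi_0-a)$. For (9), bound $g$ above by $g(a)$ on $[a,\phi_0]$ and below by $g(b)$ on $[\phi_0,b]$.

Wherever $\Delta\le0$, (9) gives $g(a)>K^2g(b)$, and then (7) and (8) give $\rho'>0$ and $\Delta'>0$. As $t\to1/m$ we have $g(a)/g(b)\to1<K^2$, so $\Delta>0$ near $1/m$. There are thus two cases.

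* If $\Delta(0)<0$, then $\Delta$ has a unique zero $t_*$ in $(0,1/m)$, and $\rho$ is strictly increasing on $[0,t_*]$. We put $\rho_*=\rho(t_*)$. This case always occurs if $r_-=0$, since then $\Delta(0)=-\phi_0$.
* If $\Delta(0)\ge0$, we put $t_*=0$ and define $\rho_*\in(0,\rho(0)]$ by $\int\arcsin(\rho_*/u)f(u)\,du=\phi_0$.

In both cases write $r_*=r(t_*)$, $s_*=s(t_*)$, $a_*=\arcsin(\rho_*/s_*)$ and $b_*=\arcsin(\rho_*/r_*)$. Then

$$Ka_*+b_*\le\frac\pi2 , \tag{10}$$

with equality if $t_*>0$. Finally, define a function $\varrho$ on $[r_-,r_+]$ by

$$\varrho(r(t))=\varrho(s(t))=\rho(t)\quad(0\le t<t_*),\qquad \varrho=\rho_*\ \text{ on }[r_*,s_*].$$

**Theorem 1.** *Let $m\ge3$ be odd, let $d\ge2$, and let $p$ be rotationally invariant and satisfy (H). Then*

$$\epsilon_{GS}=2m\int\sqrt{u^2-\varrho(u)^2}\,f(u)\,du . \tag{11}$$

*A coupling is optimal if and only if almost every match is a tangent polygon of one of two kinds:*

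1. *a core polygon, with one vertex at radius $r(t)$ and the other $K$ at radius $s(t)$, for some $t<t_*$;*
2. *a caustic polygon, with all its radii in $[r_*,s_*]$ and with inradius exactly $\rho_*$.*

*In every optimal coupling the caustic polygons have probability $1-mt_*>0$.*

We prove this by constructing a coupling and a function $w$ that give equality in (1).

### B. The matching

We use the following theorem of Wang and Wang [7]. Suppose a probability density is monotone on its support $[a,b]$, and its mean $\mu$ satisfies

$$a+\frac{b-a}m\le\mu\le b-\frac{b-a}m . \tag{12}$$

Then there exist $m$ random variables, each with this density, whose sum is almost surely $m\mu$.

Conditioned on $u\in[r_*,s_*]$, the angle $\arcsin(\rho_*/u)$ has mean $\phi_0$ and, by (6), a decreasing density on $[a_*,b_*]$. The first inequality in (12) is (10). The second holds because the mean of a decreasing density lies below the midpoint. We obtain $m$ radii, each distributed as $f$ conditioned on $[r_*,s_*]$, such that

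$$\sum_j\arcsin\frac{\rho_*}{r_j}=\frac\pi2 . \tag{13}$$

By (4), their tangent polygon has inradius $\rho_*$.

With probability $1-mt_*$ we use these radii. With probability $mt_*$ we choose $t$ uniformly in $(0,t_*)$, give a uniformly chosen vertex the radius $r(t)$, and give the others the radius $s(t)$. Each radius then has density $f$. Form the tangent polygon and apply an independent uniform rotation. The result is a coupling carried by core and caustic polygons.

### C. The function $w$

Let $B(u)=\arcsin(\varrho(u)/u)$, with $B(0)=\pi/2$ if $r_-=0$. For $t<t_*$ we have $B(r(t))=b(t)$ and $B(s(t))=a(t)$. So $B$ is continuous and strictly decreasing. Define a $C^1$ function $\psi$ on $[0,\pi/2]$ by

$$\psi(\phi_0)=0,\qquad \psi'(B(u))=2\varrho(u),$$

with $\psi'$ constant on each interval outside the range of $B$. For $|x|=u\in[r_-,r_+]$ set

$$w(x)=\max_{0\le\phi\le\pi/2}\big[2u\cos\phi+\psi(\phi)\big]. \tag{14}$$

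At $\phi=B(v)$ the derivative of the bracket is $2(v-u)\sin\phi$. It is positive below the range of $B$ and negative above it. Hence the unique maximizer in (14) is $\phi=B(u)$.

We claim that

$$\sum_j\psi(\phi_j)\ge0\qquad\text{on }\Sigma. \tag{15}$$

If $t_*=0$, then $\psi(\phi)=2\rho_*(\phi-\phi_0)$ and the sum vanishes.

Suppose $t_*>0$. Since $\rho(t)$ increases on $[0,t_*]$, the function $\psi$ is convex on $[0,b_*]$ and concave on $[a_*,\pi/2]$. It equals $2\rho_*(\phi-\phi_0)$ on $[a_*,b_*]$. By (5), $\psi'(\phi)=\psi'(\pi/2-K\phi)$ for $0\le\phi\le a_*$. Integrating from $a_*$ gives

$$\psi(\pi/2-K\phi)+K\psi(\phi)=0,\qquad 0\le\phi\le a_* . \tag{16}$$

We now use a convex–concave argument like that of [8]. If two angles exceed $b_*$, lower one to $b_*$ and raise the other by the same amount. By concavity this does not increase the sum in (15), so we may assume that at most one angle exceeds $b_*$. If none does, Jensen's inequality bounds the sum below by $m\psi(\phi_0)=0$. If one does, the other $K$ have a mean $\phi<a_*$, and Jensen's inequality bounds the sum below by the left side of (16). This proves (15).

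For any polygon, let $\phi$ be a maximizer in (3). Then

$$V\le2\sum_jr_j\cos\phi_j\le\sum_jw(x_j)-\sum_j\psi(\phi_j)\le\sum_jw(x_j), \tag{17}$$

which is (1).

For core and caustic polygons we have $\phi_j=B(r_j)$. We also have $\sum_j\psi(\phi_j)=0$, by (16) in the first case and by linearity in the second. So equality holds throughout (17). The coupling constructed above is therefore optimal, and its mean cost is (11).

Conversely, equality in (17) with positive radii forces a tangent polygon with $\phi_j=B(r_j)$. By (4), $\varrho(r_j)$ is then the same at every vertex. If this common value is $\rho_*$, the polygon is a caustic polygon. If it is $\rho(t)$ with $t<t_*$, every half angle is $a(t)$ or $b(t)$. Since the half angles sum to $\pi/2$, exactly one equals $b(t)$, and the polygon is a core polygon.

Finally, the caustic polygons are exactly those whose first vertex has radius in $[r_*,s_*]$. They therefore have probability $1-mt_*$. This completes the proof of Theorem 1. ∎

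## IV. Tripartite matching in the disc: numerical values

For the uniform unit ball we have $s^d+Kr^d=1$, so that

$$\rho^{-d}=\sin^{-d}a+K\sin^{-d}b .$$

Integration by parts gives $\Delta=\rho^d\int_a^b\sin^{-d}\phi\,d\phi-(\phi_0-a)$. Thus $a_*$ is the unique root in $(0,\phi_0)$ of

$$\int_a^b\frac{d\phi}{\sin^d\phi}=(\phi_0-a)\Big(\frac1{\sin^da}+\frac K{\sin^db}\Big),\qquad b=\frac\pi2-Ka .$$

For triangles in the disc this equation reads

$$\cot a-\tan2a=\Big(\frac\pi6-a\Big)\big(\csc^2a+2\sec^22a\big).$$

With $y=\sin^2a$, the core triangles have $t=y/(1-2y+4y^2)$, and (11) becomes

$$\epsilon_{GS}=12\int_0^{\sin^2a_*}\frac{(1-y)^{3/2}(1-4y^2)}{(1-2y+4y^2)^{5/2}}\,dy+4\rho_*^3\big(\cot^3a_*-\tan^32a_*\big).$$

Evaluating these expressions gives the following values for the disc of unit radius.

| $a_*$ | $\rho_*$ | $r_*$ | $s_*$ | $1-3t_*$ | $\epsilon_{GS}$ |
|---|---|---|---|---|---|
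| 0.3942 | 0.3042 | 0.4315 | 0.7922 | 0.441 | 3.565 |

For the disc of unit area the optimal cost per match is about $2.011$, against $2\sqrt{3/\pi}\approx1.954$ for the heuristic of [2]. That the heuristic is not optimal does not depend on these decimals. A centered equilateral triangle belongs to the equality set only if $B(u)=\pi/6$, which holds at a single radius.

The inradius of a triangle is a continuous function of its vertices. By Section II, the empirical distribution of the inradii in a maximal matching therefore converges almost surely. The limit has distribution function $3t$ at $\rho(t)$ for $t<t_*$, and an atom of mass $1-3t_*$ at $\rho_*$.

A uniform annulus with ratio of radii $\kappa\in(0,1)$ is a rescaled copy of the part $r(t)\le|x|\le s(t)$ of the disc for which $r/s=\kappa$. Its $\Delta(0)$ has the sign of the disc's $\Delta(t)$. Core triangles are therefore absent exactly when

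$$\kappa\ge\kappa_c:=\frac{\sin a_*}{\cos2a_*}\approx0.545 .$$

For such annuli all the optimal triangles share one incircle.

## V. The one third rule in the plane

### A. A bound from projections

Let $m=3$ and $d=2$, and write $n_\theta=(\cos\theta,\sin\theta)$. Cauchy's perimeter formula states that $V=\int_0^{2\pi}\max_j x_j\cdot n_\theta\,d\theta$. For any continuous periodic function $h$ it follows that

$$V\le\int_0^{2\pi}\Big[h(\theta)+\sum_j\big(x_j\cdot n_\theta-h(\theta)\big)_+\Big]d\theta . \tag{18}$$

Equality holds precisely when, for every $\theta$, at least one of the numbers $x_j\cdot n_\theta$ is at least $h(\theta)$ and at most one exceeds it. Put

$$I(x)=\{\theta:\ x\cdot n_\theta>h(\theta)\}.$$

If the sets $I(x_j)$ are arcs, equality holds precisely when they tile the circle, up to endpoints.

Now let $p$ be a positive continuous density on the annulus $A=\{\kappa\le|x|\le1\}$. Choose $h(\theta)$ so that the half plane $x\cdot n_\theta>h(\theta)$ has mass $1/3$. Averaging (18) gives

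$$\epsilon_{GS}\le3\int_0^{2\pi}d\theta\int_{x\cdot n_\theta>h(\theta)}(x\cdot n_\theta)\,p(x)\,dx . \tag{19}$$

This is the one dimensional solution of [2], which takes one point from each third, integrated over directions. Equality in (19) means that a single coupling is optimal for all one dimensional projections at once. Every norm on the plane is an integral of the functions $|v\cdot n_\theta|$ against a positive measure, so that coupling is then optimal for every norm.

If $h>0$, equality also determines the geometry. Each optimal triangle contains the region $\{x: x\cdot n_\theta\le h(\theta)\text{ for all }\theta\}$, known as the Tukey region of depth $1/3$ [10]. At the outward normal of a side, two vertices attain the maximum, which must then equal $h(\theta)$. So each side lies on a line cutting off exactly one third of the mass.

**Theorem 2.** *For the uniform density on $A$, equality holds in (19) if and only if $\kappa\ge\kappa_c$. For each $\kappa\in(\kappa_c,1)$ there is an $\eta_0>0$ with the following property: equality holds for every continuous probability density on $A$ that differs from the uniform one by at most $\eta_0$ at every point.*

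For the uniform density $h$ is a positive constant, so equality forces a common incircle. By Theorem 1 this requires $t_*=0$. Conversely, if $t_*=0$, the three arcs defined by the common incircle tile the circle. Each direction then lies in $I(x)$ with probability $1/3$, so $h=\rho_*$ and equality holds. This proves the first assertion.

### B. Stability

Fix $\kappa>\kappa_c$, and let $p$ be within $\eta$ of the uniform density. Constants below depend only on $\kappa$, and $\eta$ is taken small.

Describe an arc by its endpoints $(\theta,\theta')$ in anticlockwise order, and write its length as $2\pi/3+z$. For the uniform density, $I(x)$ has length $2\arccos(\rho_*/|x|)$. Its distribution has a rotation invariant density $\nu_0$, supported on a strip $z_-\le z\le z_+$. On this strip $\nu_0$ is proportional to $\sec^2(\ell/2)\tan(\ell/2)$, with $\ell=2\pi/3+z$. It is therefore smooth and positive, with positive derivative in $z$.

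The mean of $z$ is zero, and (10) is strict because $\Delta(0)>0$. Consequently

$$z_-+z_+<0<z_-+2z_+ . \tag{20}$$

In particular, the map $z\mapsto-z/2$ sends $[z_-,z_+]$ into its interior.

For the perturbed density, implicit differentiation shows that $h'(\theta)$ is the $p$-weighted mean of the tangential coordinate along the line $x\cdot n_\theta=h(\theta)$. Hence $|h-\rho_*|+|h'|=O(\eta)$. For $x\in A$, the function $|x|\cos(\theta-\arg x)-\rho_*$ has two simple zeros, uniformly in $x$, because $\rho_*<\kappa$. So $I(x)$ is still an arc.

The point $x$ is recovered from $(\theta,\theta')$ as the intersection of two lines, and this map is within $O(\eta)$ of the unperturbed one in $C^1$. Therefore $I(x)$ has a bounded density $\nu$. It equals $\nu_0+O(\eta)$ on the strip narrowed by $O(\eta)$, and it vanishes outside the strip widened by $O(\eta)$.

For a signed measure $\tau$ on tilings $(\theta_1,\theta_2,\theta_3)$, let $\mathcal P\tau$ be the sum of its three arc marginals. It suffices to find $\tau\ge0$ with $\mathcal P\tau=\nu$. Indeed, averaging $3\tau$ over cyclic shifts gives a random tiling whose three arcs each have law $\nu$. The corresponding points form a coupling with equality in (18).

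Call a signed density $e$ on arcs *balanced* if, for every direction, the arcs containing that direction carry one third of its total mass. The density $\nu$ is balanced by the choice of $h$. So is every density $\mathcal P\tau$, and so is every rotation invariant density with $\int ze=0$. Differentiating the balance condition shows that the two endpoint marginals of a balanced density agree. Integrating it shows that $\int ze=0$.

**Lemma.** *For each compact $J_0\subset(z_-,z_+)$ there are a compact $J\subset(z_-,z_+)$ and a constant $C$ with the following property. Every bounded balanced density $e$ supported on $z\in J_0$ equals $\mathcal P\tau$, where $\tau$ is a signed density with $\|\tau\|_\infty\le C\|e\|_\infty$, supported on tilings with $z_1,z_2,z_3\in J$.*

*Proof.* Choose a compact interval $J_1\subset(z_-,z_+)$ whose interior contains both $J_0$ and $-J_1/2$. Cut the circle into $3M$ cells of length $\delta=2\pi/3M$. The *block* $(i,k)$ consists of the arcs from cell $i$ to cell $k$, and has offset $q=k-i-M$. Call the block, and its offset, admissible if $q\delta\in J_1$.

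Fix $M$ large. The admissible blocks then cover the support of $e$ and lie in a strip $z\in J$, with $J\subset(z_-,z_+)$ compact. Moreover, if $q$ is admissible, so is every integer within distance $3$ of $-q/2$.

A *triangle* is a triple of cells $(i,k,l)$ for which $(i,k)$, $(k,l)$ and $(l,i)$ are admissible. Its three offsets sum to zero. By the margin just described, any admissible blocks lying in one square $\{i,i+1\}\times\{k,k+1\}$ can be completed to triangles by a common cell $l$.

On each admissible block write

$$e=c_{ik}+v_{ik}(\theta)+\tilde v_{ik}(\theta')+\zeta_{ik}(\theta,\theta'),$$

where $c_{ik}$ is constant, $v_{ik}$ and $\tilde v_{ik}$ have mean zero, and $\zeta_{ik}$ has zero marginals. We represent these parts in turn.

The density $\zeta_{ik}(\theta_1,\theta_2)/\delta$ on a triangle $(i,k,l)$ produces $\zeta_{ik}$ and nothing else.

For a mean zero function $v$ on cell $i$, the density $v(\theta_1)/\delta$ on a triangle $(i,k,l)$ produces $v(\theta)$ on $(i,k)$ and $v(\theta')$ on $(l,i)$. Consecutive blocks leaving $i$ can be completed by a common $l$, and every block entering $i$ lies in a triangle. We can therefore transfer all the one variable terms at cell $i$ onto a single block leaving $i$. There they sum to $\sum_kv_{ik}-\sum_l\tilde v_{li}$, which vanishes because the endpoint marginals agree.

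What remains is the balanced step function $c$. It satisfies

$$\sum_kc_{ik}=\sum_lc_{li}\ \text{ for every } i,\qquad \sum_{i,k}q\,c_{ik}=0. \tag{21}$$

We must show that $c$ lies in the linear span of the triangles. Let $\xi(i,k)$ be any function on admissible blocks that sums to zero on every triangle. Comparing the triangles $(i,k,l)$ and $(i+1,k,l)$ gives

$$\xi(i+1,k)-\xi(i,k)=-\big[\xi(l,i+1)-\xi(l,i)\big].$$

Since one $l$ serves two consecutive values of $k$, the left side is independent of $k$. Likewise the bracket is independent of $l$.

Lifting the indices to $\mathbb Z$, we obtain $\xi(i,k)=\Phi(k)-\Phi(i)+\text{const}$, where $\Phi$ has periodic increments. Thus

$$\xi(i,k)=\Phi_0(k)-\Phi_0(i)+\lambda q+\lambda'$$

with $\Phi_0$ periodic. Summing around a triangle gives $\lambda'=0$. By (21), $\xi$ is orthogonal to $c$, so $c$ lies in the span. The grid is fixed and finite, so all these operations are bounded. ∎

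We now construct $\tau\ge0$ in three steps.

*First we remove the boundary layers.* Choose $y_\pm$ within $O(\eta)$ of $z_\pm$ so that $[y_-,y_+]$ lies in the narrowed strip and $\int_{y_-}^{y_+}z\nu_0\,dz=0$. For a large enough constant $C_1$, the density

$$\nu_1=(1-C_1\eta)\,\nu_0\,1_{\{y_-\le z\le y_+\}}$$

is balanced and satisfies $\nu_1\le\nu$. The remainder $e=\nu-\nu_1$ is nonnegative and balanced, and its endpoint marginals are uniformly $O(\eta)$.

Complete each arc of $e$ by a third endpoint, chosen uniformly in a short interval of fixed length centered at the midpoint of the complementary arc. This defines $\tau_1\ge0$ with $\mathcal P\tau_1=e+e_1$. The density $e_1$ of the new arcs is balanced, and it is $O(\eta)$ by the bound on the marginals. By (20) it is supported on a fixed compact $J_0\subset(z_-,z_+)$.

*Next we apply the Lemma.* It gives $e_1=\mathcal P\tau_2$ with $\|\tau_2\|_\infty=O(\eta)$. Fix a smooth nonnegative function of $(z_1,z_2,z_3)$, equal to one on $J^3$ and compactly supported in $(z_-,z_+)^3$. A multiple of it of size $O(\eta)$ defines a rotation invariant density $\tau_3\ge|\tau_2|$ on tilings.

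*Finally we mix the rest.* The density $\mathcal P\tau_3$ depends only on $z$. It is $O(\eta)$ in $C^1$, and it is supported in a fixed compact subset of $(z_-,z_+)$. Hence $\nu_1-\mathcal P\tau_3$ is positive and increasing on $[y_-,y_+]$, and it has mean $z$ equal to zero. By (20) it satisfies (12) with $m=3$ after normalization.

The theorem of Wang and Wang supplies three such variables with $z_1+z_2+z_3=0$. Taking $\theta_1$ uniform and independent of them gives a measure $\tau_4\ge0$ with $\mathcal P\tau_4=\nu_1-\mathcal P\tau_3$.

The measure $\tau=\tau_1+(\tau_3-\tau_2)+\tau_4$ is nonnegative, and

$$\mathcal P\tau=(e+e_1)+(\mathcal P\tau_3-e_1)+(\nu_1-\mathcal P\tau_3)=\nu .$$

This proves Theorem 2. ∎

### C. Individual instances

The tiling condition also limits what an exact algorithm can do at finite $N$.

**Corollary.** *Given three sets of $N$ rational points in the plane and a rational number $T$, it is NP-hard to decide whether some tripartite matching has total Euclidean perimeter at least $T$.*

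*Proof.* Colbourn [11] proved that it is NP-complete to decide whether the edges of a tripartite graph can be partitioned into triangles. We may assume that each vertex has equally many neighbors in the other two parts, since otherwise the answer is no. The three classes of edges then have a common size $N$.

Assign to the vertices distinct rational unit vectors, within $10^\circ$ of the directions $0$, $2\pi/3$ and $4\pi/3$ according to their part. Rational values of $\tan(\theta/2)$ provide such vectors with polynomially many digits. To each edge associate the rational point where the tangents to the unit circle at its two vectors meet. The three classes of edges give three sets of points.

Take $h=1$ in (18). For an edge $\gamma$ with point $x$, the set $I(x)$ is the arc between its two vectors. If this arc has length $\ell_\gamma$, then

$$\int(x\cdot n_\theta-1)_+\,d\theta=2\tan(\ell_\gamma/2)-\ell_\gamma .$$

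The degree condition gives $\sum_\gamma\ell_\gamma=2\pi N$. Every matching therefore has total perimeter at most

$$T=2\sum_\gamma\tan(\ell_\gamma/2).$$

This number is rational, since $\tan(\ell/2)=\sin\ell/(1+\cos\ell)$. Equality holds precisely when the three arcs of every match tile the circle, that is, when every match is a triangle of the graph. ∎

## VI. Conclusions

We have solved the maximal closed chain problem with Euclidean lengths for every odd $m\ge3$ and every $d\ge2$, for rotationally invariant distributions satisfying (H). The analogue of the center of mass rule is Eq. (13), which says that a positive fraction of the matches are tangent to a common sphere. Like the center of mass rule, it is one constraint on several free coordinates and does not specify the partners of a given point. The remaining matches, when there are any, form a rigid core that joins the innermost points to the outermost.

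For triangles in a thin annulus, the sides follow the lines that cut off one third of the mass. This description persists under arbitrary small continuous perturbations of the density, and it does not depend on the norm.

We have not treated finite size corrections, or radial densities outside (H) such as the Gaussian. Our stability result also excludes distributions with a core. In particular, it remains open whether a positive fraction of the optimal triangles in a uniform square are tangent to a common curve.
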